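\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sq}{\mathfrak S}
\newcommand{\D}{\mathscr D}
\newcommand{\one}{\mathbf 1}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\Rad}{\mathrm{Rademacher}}

\title[Khintchine type inequalities for martingales]{A short proof of the sharp Khintchine type inequality for martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d=\{d_1,\ldots,d_n\}$ be a discrete martingale-difference sequence with Chang--Wilson--Wolff square function $\Sq(d)$. We give a short, self-contained proof of Karagulyan's sharp inequality
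\[
\Big\|\sum_{k=1}^n d_k\Big\|_p\le\Big\|\frac1{\sqrt n}\sum_{k=1}^n r_k\Big\|_p\|\Sq(d)\|_\infty,\qquad p\ge3,
\]
where $r_k$ are the Rademacher functions. The proof is a single induction on $n$, whose hypothesis is applied twice. It needs neither a reduction to Haar martingales nor the Rademacher case of the inequality. We also reprove the reduction to Haar martingales, for all $p\ge1$. Finally, for every $2<p<3$ we show that the best constant independent of $n$ exceeds the Gaussian one, which settles a problem of Karagulyan in the negative.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The square function}
On a probability space $(X,\mathscr F,\mu)$ take partitions $\D_0=\{X\},\D_1,\ldots,\D_n$, each refining the previous one and consisting of at most countably many sets of positive measure. Integrable real functions $d=\{d_1,\ldots,d_n\}$ form a \emph{discrete martingale-difference sequence} if $d_k$ is constant on the elements of $\D_k$ and has integral zero over the elements of $\D_{k-1}$. The square function of $d$ is
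\[
\Sq(d)=\Big(\sum_{k=1}^nD_k^2\Big)^{1/2},\qquad D_k=\sum_{V\in\D_{k-1}}\|\one_Vd_k\|_\infty\one_V.
\]
It goes back to Chang, Wilson and Wolff \cite{CWW}, who showed that the sum $\sum_k d_k$ has sub-Gaussian tails when $\Sq(d)$ is bounded.

Let $r_k(t)=\operatorname{sign}\sin(2^k\pi t)$ be the Rademacher functions on $[0,1)$. We call $d$ a \emph{Haar sequence} if $X=[0,1)$ and $\D_k$ consists of the dyadic intervals of length $2^{-k}$. In this case $d_k=a_kr_k$, where $a_k$ is a function of $r_1,\ldots,r_{k-1}$, and $\Sq(d)^2=\sum_ka_k^2$. If all the $a_k$ are constants, $d$ is a \emph{Rademacher sequence}.

\subsection{Khintchine type inequalities}
Following \cite{Kar}, put
\[
A_{p,n}=\sup_d\frac{\|d_1+\cdots+d_n\|_p}{\|\Sq(d)\|_\infty},
\]
where $d$ ranges over the discrete martingale-difference sequences of length $n$ with $0<\|\Sq(d)\|_\infty<\infty$. Restricting $d$ to Haar or to Rademacher sequences defines $A_{p,n}(\Haar)$ and $A_{p,n}(\Rad)$. Write $Z_n=(r_1+\cdots+r_n)/\sqrt n$. The definitions give
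\begin{equation}\label{easy}
A_{p,n}\ge A_{p,n}(\Haar)\ge A_{p,n}(\Rad)\ge\|Z_n\|_p.
\end{equation}
For $p\ge3$ the last relation is an equality, by the work of Whittle \cite{Whi}, Eaton \cite{Eat} and Komorowski \cite{Kom}. For every $p>2$, Haagerup \cite{Haa} proved that $\sup_nA_{p,n}(\Rad)$ equals
\[
\gamma_p=\|G\|_p=2^{1/2}\big(\Gamma((p+1)/2)/\sqrt\pi\big)^{1/p}.
\]
Here and below $G$ is a standard Gaussian variable. None of these results is used in our proofs.

\subsection{Main results}
Our aim is a short proof of the following two theorems of Karagulyan \cite{Kar}. The first is stated there for $p>2$.

\begin{theorem}\label{T1}
If $p\ge1$ and $n\ge1$, then $A_{p,n}=A_{p,n}(\Haar)$.
\end{theorem}

\begin{theorem}\label{T2}
If $p\ge3$ and $n\ge1$, then
\[
A_{p,n}=A_{p,n}(\Haar)=A_{p,n}(\Rad)=\Big\|\frac1{\sqrt n}\sum_{k=1}^nr_k\Big\|_p.
\]
\end{theorem}

We obtain Theorem \ref{T2} without Theorem \ref{T1}, as a special case of a statement that is better suited to induction.

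\begin{theorem}\label{T3}
Let $\varphi\in C^2(\R)$ be such that $\varphi$ and $\varphi''$ are convex, and let $\sigma\ge0$. If a discrete martingale-difference sequence $d=\{d_1,\ldots,d_n\}$ satisfies $\Sq(d)^2\le n\sigma^2$, then
\begin{equation}\label{main}
\E\varphi(x+d_1+\cdots+d_n)\le\E\varphi(x+\sigma r_1+\cdots+\sigma r_n),\qquad x\in\R.
\end{equation}
\end{theorem}

The bounds of \cite{Kar} that do not depend on $n$ follow.

\begin{corollary}\label{C1}
Let $d$ be a discrete martingale-difference sequence with $\|\Sq(d)\|_\infty\le1$, and let $f=d_1+\cdots+d_n$. Then
\[
\|f\|_p\le\gamma_p\quad(p\ge3),\qquad \E e^{\lambda f^2}\le\frac1{\sqrt{1-2\lambda}}\quad(0<\lambda<1/2).
\]
As bounds valid for all $n$, both are sharp already for Rademacher sequences.
\end{corollary}

Problem 1 of \cite{Kar} asks for a proof of the first bound for Haar sums when $2<p<3$. The bound is false throughout that range.

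\begin{theorem}\label{T4}
If $2<p<3$, then $A_{p,n}(\Haar)>\gamma_p$ for all sufficiently large $n$.
\end{theorem}

\begin{remark}
The only earlier proof of Theorem \ref{T2} that we know is the one in \cite{Kar}. It first makes the filtration dyadic, by two reconstructions at each level. It then equalizes the differences by two further procedures, which rest on four lemmas. One of these is the Rademacher case of the theorem with an added constant, and we retain the idea of carrying that constant, which is $x$ in \eqref{main}. Our proof never modifies the given filtration, and its only lemma concerns two signs. The Rademacher case of length $n$, usually obtained by majorization or by repeated equalization of coefficients, is not needed as an input. A second application of the induction hypothesis takes its place.
\end{remark}

\begin{remark}
The individual ingredients are classical. The chord inequality \eqref{chord} is used by Hoeffding \cite{Hoe}. Bentkus \cite{Ben} and Pinelis \cite{Pin} compare martingales with sums of independent two-valued variables by conditioning, under non-random bounds on the differences. An induction that spreads a remaining budget equally over the remaining steps appears, for a different problem, in \cite{Comp}. Lemma \ref{L} is the two-term case of Eaton's inequality \cite{Eat}, and its proof through the convexity of $g$ is also known; see \cite[Section 2]{TT} for $\varphi(x)=|x|^3$. Moving one coefficient to the mean value and applying induction to the others imitates an old proof of the arithmetic-geometric mean inequality \cite[Section 2.6]{HLP}. The proof of Theorem \ref{T1} is an instance of Burkholder's method \cite{Bur}.
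\end{remark}

\section{Proof of Theorem \ref{T1}}

We begin with two observations. They are all that Section \ref{S3} takes from this section.

\smallskip
\emph{The chord inequality.} If $h$ is convex on $[x-a,x+a]$, $|\xi|\le a$ and $\E\xi=0$, then
\begin{equation}\label{chord}
\E h(x+\xi)\le\frac{h(x+a)+h(x-a)}2.
\end{equation}
Indeed, $h$ lies below its chord, and the chord is an affine function. Taking $\xi=vr_1$, we see that
\begin{equation}\label{mono}
h(x+v)+h(x-v)\ \text{ is nondecreasing in }v\in[0,a].
\end{equation}

\emph{Conditioning on the first step.} Since $\D_0=\{X\}$, the function $D_1$ is the constant $a=\|d_1\|_\infty$. Restrict everything to a set $V\in\D_1$, equipped with the normalized measure. Then $d_1$ is constant, and $\{d_2,\ldots,d_n\}$ is a discrete martingale-difference sequence with
\begin{equation}\label{step}
\Sq(\{d_2,\ldots,d_n\})^2=\Sq(d)^2-a^2\quad\text{on }V.
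\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
For $x\in\R$ and $s\ge0$ let $H_0(x,s)=|x|^p$ and
\[
H_n(x,s)=\sup\big\{\E|x+e_1+\cdots+e_n|^p:\ e\text{ is a Haar sequence},\ \Sq(e)^2\le s\big\}.
\]
This function is finite, and it is convex in $x$ as a supremum of convex functions. A Haar sequence that starts with $ar_1$ can be continued on the two halves of $[0,1)$ by rescaled copies of any two Haar sequences of length $n-1$. Hence, for $0\le a\le\sqrt s$,
\begin{equation}\label{glue}
\frac{H_{n-1}(x+a,s-a^2)+H_{n-1}(x-a,s-a^2)}2\le H_n(x,s).
\end{equation}
We claim that $\E|x+d_1+\cdots+d_n|^p\le H_n(x,s)$ for every discrete martingale-difference sequence with $\Sq(d)^2\le s$. This is trivial for $n=0$. For $n\ge1$ let $a=\|d_1\|_\infty$. The induction hypothesis on each $V\in\D_1$, which applies by \eqref{step}, followed by \eqref{chord} and \eqref{glue}, gives
\[
\E|x+d_1+\cdots+d_n|^p\le\E H_{n-1}(x+d_1,s-a^2)\le H_n(x,s).
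\]
The case $x=0$, $s=1$ says that $A_{p,n}\le A_{p,n}(\Haar)$. The reverse inequality is in \eqref{easy}.
\end{proof}

\section{Proof of Theorems \ref{T2} and \ref{T3}}\label{S3}

\begin{lemma}\label{L}
Let $\varphi\in C^2(\R)$ have a convex second derivative. Suppose that $a,b\ge0$ and that $\sigma$ lies between $a$ and $b$, possibly at an endpoint. Put $c=\sqrt{a^2+b^2-\sigma^2}$. Then
\[
\E\varphi(x+ar_1+br_2)\le\E\varphi(x+\sigma r_1+cr_2),\qquad x\in\R.
\]
\end{lemma}

\begin{proof}
The function $g(t)=\varphi(x+\sqrt t)+\varphi(x-\sqrt t)$ is continuous on $[0,\infty)$, and for $t>0$
\[
g'(t)=\frac12\int_0^1\big(\varphi''(x+u\sqrt t)+\varphi''(x-u\sqrt t)\big)\,du.
\]
By \eqref{mono} for $\varphi''$, this derivative is nondecreasing, so $g$ is convex. With $s=a^2+b^2=\sigma^2+c^2$, the required inequality, multiplied by $4$, reads
\[
g(s+2ab)+g(s-2ab)\le g(s+2\sigma c)+g(s-2\sigma c).
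\]
It follows from \eqref{mono} for $g$, because $\sigma^2c^2-a^2b^2=(a^2-\sigma^2)(\sigma^2-b^2)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use induction on $n$, for all $x$, $\sigma$ and $d$ at once. The case $n=1$ is \eqref{chord}. For $n\ge2$ put $a=\|d_1\|_\infty\le\sigma\sqrt n$ and define $b\ge0$ by
\[
a^2+(n-1)b^2=n\sigma^2.
\]
Then $\sigma$ lies between $a$ and $b$, and the number $c$ of Lemma \ref{L} satisfies
\begin{equation}\label{rest}
c^2+(n-2)b^2=(n-1)\sigma^2.
\end{equation}
Taking the $r_k$ independent of $d$, we have
\begin{align*}
\E\varphi(x+d_1+\cdots+d_n)
&\le\E\varphi(x+d_1+br_2+br_3+\cdots+br_n)\\
&\le\E\varphi(x+ar_1+br_2+br_3+\cdots+br_n)\\
&\le\E\varphi(x+\sigma r_1+cr_2+br_3+\cdots+br_n)\\
&\le\E\varphi(x+\sigma r_1+\sigma r_2+\sigma r_3+\cdots+\sigma r_n).
\end{align*}
The first inequality is the induction hypothesis on each $V\in\D_1$, where the squared square function of $\{d_2,\ldots,d_n\}$ is at most $(n-1)b^2$ by \eqref{step}. The second is \eqref{chord}, with $r_2,\ldots,r_n$ fixed. The third is Lemma \ref{L}, with $r_3,\ldots,r_n$ fixed. The fourth is the induction hypothesis again, with $r_1$ fixed. This time it is applied to the $n-1$ differences $cr_2,br_3,\ldots,br_n$ with their natural filtration, whose squared square function is $(n-1)\sigma^2$ by \eqref{rest}.
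\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For $p\ge3$ both $\varphi(x)=|x|^p$ and $\varphi''(x)=p(p-1)|x|^{p-2}$ are convex. Inequality \eqref{main} with $x=0$ and $\sigma=\|\Sq(d)\|_\infty/\sqrt n$ gives $A_{p,n}\le\|Z_n\|_p$. So equality holds throughout \eqref{easy}.
\end{proof}

\section{Proof of the corollary}

Theorem \ref{T3} applies to $\varphi(x)=|x|^p$, $p\ge3$. It also applies to $\varphi(x)=e^{\lambda x^2}$, which is a series in even powers with positive coefficients. Appending zeros to $d$, we get $\E\varphi(f)\le\E\varphi(Z_N)$ for all $N\ge n$. Since $Z_N$ is itself the sum of a Rademacher sequence with square function $1$, both the bounds and their sharpness follow once we know that $\E\varphi(Z_N)\to\E\varphi(G)$.

The identity $e^{\lambda z^2}=\E e^{\sqrt{2\lambda}\,zG}$, the bound $\cosh t\le e^{t^2/2}$ and dominated convergence give
\[
\E e^{\lambda Z_N^2}=\E\cosh^N\big(G\sqrt{2\lambda/N}\big)\longrightarrow\E e^{\lambda G^2}=\frac1{\sqrt{1-2\lambda}},\qquad 0<\lambda<1/2.
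\]
In particular the variables $|Z_N|^p$ are uniformly integrable, and $\E|Z_N|^p\to\gamma_p^p$ by the central limit theorem.\qed

\section{The range $2<p<3$ and an open problem}

When $2<p<3$, a single sign gives a larger $p$th moment than a Gaussian step, provided the starting point is far from the origin. A martingale can choose between the two according to its position. Such switching is familiar from lower bounds in the martingale central limit theorem; see \cite{Bol} and \cite[Remark 3.3]{SS}.

\begin{proof}[Proof of Theorem \ref{T4}]
There is a constant $C=C(p)$ such that
\[
\Big||1+u|^p-\sum_{j=0}^4\binom pju^j\Big|\le C|u|^5,\qquad u\in\R.
\]
For $|u|\le1/2$ this is Taylor's formula, and for $|u|\ge1/2$ each term on the left is $O(|u|^5)$. The first three moments of $r_1$ and $G$ agree, while the fourth moments are $1$ and $3$. Substituting $u=r_1/x$ and $u=G/x$, we obtain, as $x\to+\infty$,
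\[
\Delta(x):=\E|x+r_1|^p-\E|x+G|^p=-2\binom p4x^{p-4}+O(x^{p-5}).
\]
Since $\binom p4<0$ for $2<p<3$, we can fix $L$ such that $\Delta>0$ on $(L,\infty)$.

Define a Haar sequence of length $2m$ as follows. On the set $\{Z_m>L\}$ it is
\[
\frac{r_1}{\sqrt m},\ \ldots,\ \frac{r_m}{\sqrt m},\ r_{m+1},\ 0,\ \ldots,\ 0,
\]
and on the complement $d_k=r_k/\sqrt m$ for all $k\le2m$. Then $\Sq(d)^2\equiv2$. Let $G,G',r$ be independent, with $G'$ standard Gaussian and $r$ a symmetric sign. By the central limit theorem,
\begin{align*}
\lim_{m\to\infty}\E\Big|\sum_{k=1}^{2m}d_k\Big|^p
&=\E\big[|G+G'|^p\one_{\{G\le L\}}\big]+\E\big[|G+r|^p\one_{\{G>L\}}\big]\\
&=2^{p/2}\gamma_p^p+\E\big[\Delta(G)\one_{\{G>L\}}\big]>2^{p/2}\gamma_p^p.
\end{align*}
The passage to the limit is justified because $G=L$ has probability zero and $\E Z_m^4\le3$ provides uniform integrability. Thus $A_{p,2m}(\Haar)>\gamma_p$ for some $m$. Appending zeros gives the same inequality for every length $n\ge2m$.
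\end{proof}

Together with Haagerup's theorem, this shows that $A_{p,n}(\Haar)>A_{p,n}(\Rad)$ for each $2<p<3$ and all large $n$. The example does not identify the best constant, so the following part of Problem 2 of \cite{Kar} is left open here.

\begin{problem}
Determine $\sup_nA_{p,n}(\Haar)$ for $2<p<3$.
\end{problem}

\end{document}
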